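# Almost Tight Sparsity Bounds for Ridge Regression on Polynomially Conditioned Generalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of $p$ features an efficient algorithm needs to fit $n$ samples as well as the best $k$-sparse ridge regression. Known general bounds grow polynomially with the rank of the design or with its condition number. We treat generalized network designs, which include all real matrices with at most two nonzero entries per column and all network matrices. Let $\kappa$ be the condition number of a given representation. For every response and every integer $h\ge1$, a deterministic algorithm comes within a factor $1+\varepsilon$ of the $k$-sparse optimum. It uses $k^{1+2/h}\log^{O(h)}(4k\kappa)\log(2/\varepsilon)$ features and $(2np\kappa)^{O(h)}\log^2(2/\varepsilon)$ operations. When $n$, $\kappa$ and $1/\varepsilon$ are polynomial in $p$, this gives $k\cdot2^{O(\sqrt{\log p\log\log p})}$ features in quasi-polynomial time. The exponent $1/2$ of $\log p$ is optimal unless NP has quasi-polynomial-time algorithms.

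## 1 Introduction

Sparse ridge regression selects a few features and shrinks their coefficients. Given a design $X\in\mathbb R^{n\times p}$, a response $y\in\mathbb R^n$, a budget $k\in[p]$ and a penalty $\lambda>0$, it is the problem

$$
\mathrm V_{\rm opt}(k):=\min_{\beta\in\mathbb R^p}\Big\{\frac1n\|y-X\beta\|^2+\lambda\|\beta\|^2:\ \|\beta\|_0\le k\Big\}.\tag{1}
$$

Since (1) is NP-hard, it is natural to allow more than $k$ features and ask how many are needed to reach $\mathrm V_{\rm opt}(k)$. Yi and Li [23] show that $r+k-1$ suffice, where $r$ is the rank of $X$. They derive a $k/(k-r+1)$-approximation for $k\ge r$ and identify this condition as a limitation. For $k<r$, their ratio grows linearly with $\lambda_{\max}(X^\top X)/(n\lambda)$.

We study instances in which both the rank and the condition number are far larger than $k$, for the following class of designs.

**Definition 1.** The matrix $X$ is a *generalized network design* if there is an invertible $B\in\mathbb R^{n\times n}$ such that every column of $[\,B\ \ BX\,]$ has at most two nonzero entries. We assume that $B$ is given, and set

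$$
\kappa:=\|B\|^2\|B^{-1}\|^2\Big(1+\frac{\lambda_{\max}(X^\top X)}{n\lambda}\Big).
$$

The choice $B=I_n$ covers every matrix with at most two nonzero entries per column, with arbitrary signs and magnitudes. Taking the reduced incidence matrix of a tree covers every network matrix, with $\|B\|^2\|B^{-1}\|^2\le2n^3$. Dictionaries of interval indicators are one example. A bidiagonal $B$ also covers dictionaries of truncated exponential pulses with a common decay rate.

### 1.1 Literature review

We discuss general sparsity bounds, structured designs, network design, and the origins of our techniques.

*Sparsity Bounds.* The bound $r+k-1$ of [23] sharpens earlier bounds such as that of [3]. Bounds independent of the rank go back to Natarajan [19]. Greedy selection uses $k$ times a restricted condition number times a logarithmic factor [21], and the logarithm can be removed [5]. The resulting condition-number barrier is studied in [16]. For general designs without regularization, even $k\cdot2^{(\log p)^{1-\delta}}$ features do not suffice in polynomial time, unless NP has randomized quasi-polynomial-time algorithms [15].

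*Structured Designs.* Exact polynomial-time algorithms are known for block-diagonal designs with bounded blocks and a fixed number of additional columns [12], and for Hessians supported on a tree [7]. Definition 1 places no restriction on the underlying graph.

*Network Design.* Suppose that $X$ is a column-scaled incidence matrix and $y=e_s-e_t$. As $\lambda\to0$, problem (1) becomes the choice of $k$ edges minimizing the $s$–$t$ effective resistance. Chan, Lau, Schild, Wong and Zhou [10] give an 8-approximation for unit resistances. For general resistances, they prove hardness $2-\varepsilon$ under the small-set expansion conjecture and ask whether a constant ratio is possible. Label Cover hardness is known for fixed-cost flows with an exact flow requirement, in directed [8, 13] and undirected [9] graphs.

*Techniques.* Our decomposition alternates between sparsifying a graph and eliminating vertices, as in [18, 22]. Here it must also allow gains on the edges and limit how often each feature is reused. Our search is a quadratic variant of recursive greedy [11], and its outer loop follows the usual analysis of greedy selection [19, 21]. The hardness gadget is in the style of [8, 13]. The idea of making unintended undirected paths expensive through their length appears in [1].

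### 1.2 Contributions and Organization

(i) **Link decomposition.** Every improving direction with at most $k$ new features can be assembled along a shallow tree. Each partial sum formed at a node violates at most seven equations of the model. Neither the number of feature uses nor the norm grows by much (Theorem 2).

(ii) **Approximation algorithm.** For generalized network designs and arbitrary $y$, we reach $(1+\varepsilon)\mathrm V_{\rm opt}(k)$ with $k^{1+2/h}\log^{O(h)}(4k\kappa)\log(2/\varepsilon)$ features (Theorem 3). The running time for fixed $h$ is polynomial in $\kappa$, not in $\log\kappa$. If $n$, $\kappa$ and $1/\varepsilon$ are polynomial in $p$, this gives $k^{1+\delta}\operatorname{polylog}p$ features in polynomial time for every fixed $\delta>0$. To our knowledge, earlier bounds for this class were polynomial in the rank or in a condition number.

(iii) **Almost matching hardness.** Under the same assumptions, quasi-polynomial time gives $k\cdot2^{O(\sqrt{\log p\log\log p})}$ features. The bound $k\cdot2^{(\log p)^{1/2-\delta}}$ is impossible unless NP has quasi-polynomial-time algorithms (Theorem 1). The reduction also answers the question of [10] negatively, assuming $\mathrm P\ne\mathrm{NP}$.

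*Organization:* Section 2 states the lower bounds and proves the decomposition. Section 3 develops the algorithm, and Section 4 concludes. The lower bounds are proved in Appendix A.

*Notation:* We write $[q]=\{1,\dots,q\}$, and $e_x$ denotes a unit vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $|v|$ is the entrywise absolute value of $v$. A vector is $t$-sparse if it has at most $t$ nonzero entries. The logarithm $\log$ is binary.

## 2 Complexity and Link Decomposition

This section first describes what cannot be achieved and then proves the structural result behind the algorithm.

### 2.1 Complexity

Call $\beta$ a *$G$-solution* if $\|\beta\|_0\le Gk$ and its objective in (1) is at most $G\,\mathrm V_{\rm opt}(k)$.

**Theorem 1.** Consider instances in which $X$ is a column-scaled incidence matrix, $y=e_s-e_t$, $B=I_n$, and $n,\kappa\le p^{O(1)}$.

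(i) For every constant $G\ge1$, finding a $G$-solution is NP-hard.

(ii) For every constant $\delta\in(0,1/2)$, no quasi-polynomial-time algorithm finds a $2^{(\log p)^{1/2-\delta}}$-solution, unless NP has quasi-polynomial-time algorithms.

The same factors are hard for $s$–$t$ effective resistance network design with unit costs and arbitrary resistances.

*Proof.* See Appendix A.1. ∎

With three nonzero entries per column, the problem is already as hard as for arbitrary designs.

**Proposition 1.** Every instance of (1) can be transformed in polynomial time into one with at most three nonzero entries per column. A $G$-solution of the new instance yields a $2G$-solution of the original, and $1+\lambda_{\max}(X^\top X)/(n\lambda)$ grows by a factor $O(n^3)$.

*Proof.* See Appendix A.2. ∎

**Remark 1.** The relaxation used in [23] cannot serve as our benchmark. Let $X$ be the incidence matrix of an $s$–$t$ path with $p$ edges, and take $y=e_s-e_t$, $k=1$ and $n\lambda=p^{-4}$. The relaxed penalty is $\lambda\|\beta\|_1^2$, so the relaxed value is at most $1/(np^2)$. Every $\beta$ with a zero entry has objective at least $1/n^2$. We therefore compare directly with an optimal sparse solution.

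### 2.2 Kernel Reformulation and Links

Let $\mu:=n\lambda$. Multiplying the objective of (1) by $n$ gives

$$
f(\beta):=\|\bar y-A\beta\|^2,\qquad A:=\begin{bmatrix}X\\ \sqrt\mu\,I_p\end{bmatrix},\qquad \bar y:=\begin{bmatrix}y\\0\end{bmatrix}.
$$

Scale $B$ so that $\|B^{-1}\|=1$. Define $M:=[\,-B\ \ BX/\sqrt\mu\,]$, and let $Js:=(-B^{-1}s,0)\in\mathbb R^{n+p}$ for $s\in\mathbb R^n$. The columns of $M$ are 2-sparse, and

$$
\ker M=\operatorname{range}A,\qquad \|M\|^2\le\kappa,\qquad MJs=s,\qquad \|Js\|\le\|s\|.\tag{2}
$$

We call $Mv$ the *boundary* of $v\in\mathbb R^{n+p}$, and we call its coordinates *rows*.

Fix a set $S\subseteq[p]$ of features that have already been selected. The first $n$ coordinates of $\mathbb R^{n+p}$ and those corresponding to $S$ are *free*. Let $\operatorname{cost}(v)$ count the nonzero coordinates of $v$ that are not free. In particular, $\operatorname{cost}(Js)=0$.

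Fix an integer $1\le h\le\sqrt{\log 2k}$, and put

$$
\Lambda:=\log(4k\kappa),\qquad K:=\lceil(2k)^{1/h}\rceil,\qquad \alpha:=\lceil C\Lambda^5\rceil,\qquad L:=24\alpha K,
$$

where $C$ is a large absolute constant. Then $2k\le K^h\le2^{h+1}k\le4k^2$. Also put $m_0:=4\alpha K^{2h}$ and $\Lambda_0:=\log(2m_0)$. Since $\Lambda_0=O(\Lambda+\log C)$, we can choose $C$ so that $\alpha$ exceeds any prescribed constant multiple of $\Lambda_0^4\Lambda$.

**Definition 2 (Link).** A *link* is an ordered rooted tree with a vector of $\mathbb R^{n+p}$ at each node, such that:

(i) every node has a 2-sparse boundary, and every leaf has cost at most one;

(ii) every internal node has at most $L$ children and equals their sum; and

(iii) at every internal node, each initial partial sum of the children has a 7-sparse boundary.

The *value* of a link is its root vector. Its *cost* is the sum of the costs of its leaves, and its *load* is the sum of $|v|$ over its leaves $v$. The value and load of a family of links are the corresponding sums. A scalar multiple of a link is again a link.

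### 2.3 Eliminating Rows

A *circuit* of vectors $a_1,\dots,a_q$ is a vector $\theta\ge0$ with $\sum_j\theta_ja_j=0$ whose support indexes a minimal linearly dependent subfamily. Circuits generate the extreme rays of the cone $\{\theta\ge0:\sum_j\theta_ja_j=0\}$. By Carathéodory's theorem, every point of this cone is a sum of at most $q$ circuits.

Circuits of 2-sparse vectors have a classical description [24]. We prove the part that we need. The *degree* of a row is the number of vectors of the circuit that are nonzero there.

**Lemma 1.** Consider a circuit of 2-sparse vectors, other than a single zero vector.

(i) Its vectors are connected through shared rows, and at most two of them have only one nonzero entry.

(ii) One can mark at most two rows, of total degree at most six, and arrange the vectors in paths. The unmarked rows of positive degree have degree two and correspond bijectively to consecutive pairs of vectors on these paths.

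(iii) Listing the terms $\theta_ja_j$ path by path gives 3-sparse partial sums.

*Proof.* Minimality implies connectivity. Suppose that $N$ rows have positive degree. Each has degree at least two, and the circuit has at most $N+1$ vectors. If $t$ of them have one nonzero entry, counting entries gives

$$
t+\sum_{x:\,\deg x>0}(\deg x-2)\le2.
$$

This proves (i). Mark the rows of degree at least three, or one row of degree two if there are none. Join two vectors once for each unmarked row that they share. The resulting multigraph has maximum degree two. A cycle in it would be a connected component of the circuit that avoids all marked rows, which is impossible. This proves (ii).

A partial sum vanishes at an unmarked row unless it separates the two vectors of that row. It separates at most one such pair, which gives (iii). ∎

We will use the following consequence. Delete a set $U$ of rows from 2-sparse vectors $a_j$, and let $\theta$ be a circuit of the shortened vectors. By Part (i), the original vectors in its support have at most two nonzero entries in $U$ altogether. This also holds for a single zero vector. Hence

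$$
\sum_j\theta_ja_j\ \text{ is 2-sparse, is supported on }U,\text{ and has an ordering with 5-sparse partial sums.}\tag{3}
$$

**Lemma 2.** Let $a_1,\dots,a_q$, with $q\le m_0$, be 2-sparse vectors that sum to zero. Suppose that they are supported on a set $U$ of at most $\nu$ rows, where $K$ divides $\nu$. Then there are a set $U'$ of at most $\nu/K$ rows and at most $q$ vectors $\theta^t\ge0$ summing to the all-ones vector. Each $\theta^t$ is $4\alpha K$-sparse and satisfies (3) with $U'$ in place of $U$.

*Proof.* Write the all-ones vector as a sum of at most $q$ circuits, and arrange each as in Lemma 1. Let $g:=\lceil K\ln(2q^2)\rceil$. There are at most $q^2$ sets of $g$ consecutive unmarked rows along the paths.

Sample $\nu/K$ rows of $U$ independently and uniformly. Each such set is missed with probability at most $e^{-g/K}\le1/(2q^2)$. Thus some $U'$ meets all of them. Cutting the paths at $U'$ leaves runs of at most $g$ vectors.

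Delete the rows in $U'$, and decompose each original circuit into circuits of the shortened vectors. Each new circuit is connected through rows outside $U'$. It therefore lies in one run, or in the at most six runs that meet a marked row. Its support has size at most $6g\le4\alpha K$, and it satisfies (3). Carathéodory's theorem reduces the number of new circuits to at most $q$. ∎

### 2.4 Grouping Boundaries

Lemma 2 is economical only when $q$ is close to $\nu$. We now rewrite a family of links so that its boundaries occupy few pairs of rows. We use two published facts about undirected weighted graphs on $N$ vertices.

- There is a reweighted subgraph with $O(N)$ edges that preserves every cut within a factor two [6].
- If the capacity of every cut is at least the demand it separates, all demands can be routed fractionally with congestion $O(\log N)$ [4, 17].

**Lemma 3.** Consider a loopless multigraph with $N$ vertices and at most $m_0$ edges. There are a set $H$ of $O(N\Lambda_0)$ vertex pairs and, for each edge, a walk between its endpoints, such that:

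(i) each walk has length at most $\ell_0=O(\Lambda_0^2)$, where $\ell_0$ depends only on $m_0$;

(ii) each walk is a concatenation of pieces whose endpoint pairs belong to $H$; and

(iii) each edge is traversed $O(\Lambda_0^4)$ times in total.

*Proof.* Discard isolated vertices and take a cut sparsifier $H_0$. The edges of the graph, viewed as unit demands, can be routed in $H_0$ with congestion $O(\Lambda_0)$. The edges of $H_0$, with their weights as demands, can likewise be routed in the graph.

For each edge, sample a path from the first routing, and replace each of its edges by a path sampled from the second. Every edge of the graph is then traversed at most $c\Lambda_0^2$ times in expectation, for an absolute constant $c$. Hence at least half of the walks have expected length at most $2c\Lambda_0^2$.

Keep these walks, and condition each on having length at most $\ell_0:=\lceil4c\Lambda_0^2\rceil$. This at most doubles the expected traversal counts. Sample the conditioned walks independently. Each count is a sum of independent variables in $[0,\ell_0]$ with total mean at most $\ell_0$. By the Chernoff and union bounds, all counts are $O(\ell_0\Lambda_0)$ with positive probability.

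Repeat on the subgraph of edges that have no walk yet. There are at most $\Lambda_0$ rounds, and $H$ is the union of the sparsifiers. ∎

**Lemma 4.** Consider at most $m\le m_0$ links, each of cost at most $\sigma$ and depth at most $d$. Suppose that their boundaries lie on a set $U$ of at most $\nu$ rows and that their load has norm at most $\omega$. Then there is a family with the same value such that:

(i) it has at most $\alpha m$ links, each of cost at most $\alpha\sigma$ and depth at most $d+1$;

(ii) its load has norm at most $\alpha\omega$; and

(iii) it splits into at most $\alpha\nu$ classes, and the boundaries in each class lie on a common set of at most two rows of $U$.

*Proof.* **Step I: small entries.** Keep every link whose boundary is 1-sparse. Suppose that a link $v$ has a boundary $s$ with two nonzero entries, one of which satisfies $|s_x|<\omega/m$. Replace it by the leaf $s_xJe_x$ and by the link with children $v$ and $-s_xJe_x$. Both have 1-sparse boundaries. The new leaves have cost zero and add at most $2\omega$ to the norm of the load.

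**Step II: splitting rows by magnitude.** Each remaining boundary $s$ has two nonzero entries. By (2), their magnitudes lie in $[\omega/m,\sqrt\kappa\,\omega]$. Associate the entry $s_x$ with the vertex $(x,\lfloor\ell_0\ln|s_x|\rfloor)$. Each remaining link becomes an edge of a multigraph with

$$
N\le\nu\big(\ell_0\ln(m\sqrt\kappa)+2\big)
$$

vertices. Entries at the same vertex differ in magnitude by a factor at most $e^{1/\ell_0}$. Apply Lemma 3 to this multigraph.

**Step III: rerouting.** Let the walk of a link $v$ traverse links $v_1,\dots,v_t$ and visit vertices whose rows are $x_0,\dots,x_t$. Starting with $z_0=(Mv)_{x_0}$, choose scalars $c_i,z_i$ successively so that

$$
c_iMv_i=z_{i-1}e_{x_{i-1}}-z_ie_{x_i}.
$$

Then $|c_i|\le e^{i/\ell_0}<3$. Replace $v$ by the following links:

- for each piece of the walk, the link whose children are the corresponding terms $c_iv_i$;
- the link with children $v,-c_1v_1,\dots,-c_tv_t$.

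Their values sum to $v$. By telescoping, all partial sums have 2-sparse boundaries. The boundary of a piece lies on the rows of a pair in $H$, and the boundary of the last link lies on $x_t$.

Each old link produces at most $\ell_0+1\le\alpha$ links, each with at most $\ell_0+1$ children. Rerouting multiplies the load by $O(\Lambda_0^4)$. The number of classes is at most $|H|+\nu=O(\nu\Lambda_0^4\Lambda)$. The choice of $\alpha$ gives (i)–(iii). ∎

### 2.5 The Decomposition Theorem

Define

$$
D:=2h+1,\qquad W:=2\alpha^{h+1},\qquad b:=4\alpha K(\alpha L)^h.
$$

Note that $W=\Lambda^{O(h)}$ and $b=kK\Lambda^{O(h)}$.

**Theorem 2.** Every unit vector $u\in\ker M$ with $\operatorname{cost}(u)\le k$ is the value of a link of depth at most $D$, cost at most $b$, and load of norm at most $W$.

*Proof.* Put $\nu_i:=K^{h-i}$. For $i=0,\dots,h$, we construct a family $\mathcal F_i$ of value $u$ such that:

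- its boundaries lie on at most $\nu_i$ rows;
- it has at most $4\alpha K\nu_i$ links, each of depth at most $2i$ and cost at most $(\alpha L)^i$; and
- its load has norm at most $2\alpha^{i+1}$.

**Step I: the initial family.** Split $u$ into its coordinate vectors. At most $k$ of them are not free. Keep these as leaves. Their boundaries lie on a set $U$ of at most $2k\le\nu_0$ rows.

Outside $U$, the boundaries of the free terms sum to zero. Decompose this relation into circuits. By (3), this writes the free part of $u$ as a sum of free vectors with 2-sparse boundaries on $U$, without increasing the load. Adding those with the same boundary support leaves at most $2\nu_0^2\le m_0$ leaves of cost zero.

Apply Lemma 4 to these leaves with $\omega=1$. Replace each class by a single leaf carrying its value. This leaf has cost zero, and the load does not increase. Together with the other leaves, we obtain $\mathcal F_0$.

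**Step II: packets.** Suppose that $\mathcal F_i$ is given and $i<h$. Let $m:=4\alpha K\nu_i$ and $\ell:=4\alpha K$. Apply Lemma 4, and let $a_1,\dots,a_q$ be the total boundaries of the nonempty classes. Then $q\le\alpha\nu_i$ and $\sum_ja_j=Mu=0$. Lemma 2 supplies a set $U'$ of at most $\nu_{i+1}$ rows and $\ell$-sparse vectors $\theta^1,\dots,\theta^{q'}$, with $q'\le q$.

The boundaries in class $j$, together with $-a_j$, lie in a plane and sum to zero. Decompose this relation into circuits, each of which has at most three elements. Each circuit gives a *packet*: a nonnegative combination of at most three links whose boundary is $ca_j$. Here the *mass* $c\ge0$ is the coefficient of $-a_j$ in the circuit.

Within a class, the masses sum to one, and so do the coefficients of each link. There are at most $2\alpha m$ packets in total.

**Step III: distributing the packets.** Group the packets of mass zero into batches of $\ell$, with the last batch possibly smaller. Each batch forms a link with zero boundary. Its children are the at most $3\ell$ scaled links in the batch, listed packet by packet.

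For the other packets, give class $j$ the density $\theta^t_j$ on $[t-1,t]$, for $t\in[q']$. This is a probability density on $[0,q']$. Partition $[0,q']$ into consecutive intervals, one per packet of class $j$, with probabilities equal to their masses. Spread each packet over its interval in proportion to the density.

Sort the breakpoints of all these partitions, with multiplicity. Cut $[0,q']$ into cells at the integers and at every $\ell$-th breakpoint. A cell of length $z$ inside $[t-1,t]$ receives total boundary $z\theta^t_ja_j$ from class $j$. It receives portions of at most $2\ell$ packets: one for each class in the support of $\theta^t$, and one more for each interior breakpoint.

Make the at most $6\ell=L$ scaled links in a cell the children of a new node. List them class by class, in the order given by Lemma 2. A partial sum over complete classes has a 5-sparse boundary, and an incomplete class adds at most two rows. The total boundary $z\sum_j\theta^t_ja_j$ is 2-sparse and lies on $U'$. Hence the new node is a link.

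These links form $\mathcal F_{i+1}$. Forming and distributing packets preserves value and load, because each link is split into nonnegative portions that sum to one. The number of new links is at most

$$
q+\frac{2\alpha m}{\ell}+1\le3\alpha\nu_i+1\le4\alpha K\nu_{i+1}.
$$

In passing from $\mathcal F_i$ to $\mathcal F_{i+1}$, the depth bound grows by two, the cost bound by a factor $\alpha L$, and the load bound by a factor $\alpha$. This completes the induction.

Finally, $\mathcal F_h$ has at most $4\alpha K$ links, and their boundaries lie on one row. Make them the children of a root. ∎

## 3 Recursive Approximation Algorithm

The partial sums in Theorem 2 have sparse boundaries, so these boundaries can be enumerated after discretization. We use them as the states of a dynamic program that finds an improving direction.

### 3.1 Discretization

Let $\eta:=1/(12DL^D)$. Let $\mathcal G$ be the set of 7-sparse vectors in $\eta\mathbb Z^n$ whose entries have magnitude at most $\sqrt\kappa\,W$.

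A *grid tree* of depth $d$ is a complete ordered $L$-ary tree of that depth, with a vector at each node. Each leaf has cost at most one, and each internal node is the sum of its children. For $i<L$, the sum of the first $i$ children has its boundary in $\mathcal G$. Value and cost are defined as for links. The *energy* is the sum of $\|v\|^2$ over all nodes $v$.

**Lemma 5.** Every unit vector $u\in\ker M$ with $\operatorname{cost}(u)\le k$ is the value of a grid tree of depth $D$, cost at most $b$, and energy at most $E_0:=2(D+1)W^2+1$.

*Proof.* Take the link of Theorem 2. Complete it to an $L$-ary tree of depth $D$ by appending zero children and by giving each shallow leaf a copy of itself as its first child.

The loads of the subtrees at any one depth are nonnegative and sum to the total load. Thus each depth contributes at most $W^2$ to the energy. By (2), every partial sum has a boundary of norm at most $\sqrt\kappa\,W$.

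We add a correction $J\delta$ to each node, working downwards from $\delta=0$ at the root. Consider a node with correction $J\delta$. For $0<i<L$, let $\delta_i$ be the change caused by rounding the boundary of its original $i$-th partial sum towards zero into $\mathcal G$. Then $\|\delta_i\|\le3\eta$. Put $\delta_0=0$ and $\delta_L=\delta$, and give child $i$ the correction $J(\delta_i-\delta_{i-1})$.

The result is a grid tree with the same value and cost. It has at most $2L^D$ nodes, and each correction has norm at most $6D\eta$. Its energy is at most $2(D+1)W^2+144D^2L^D\eta^2\le E_0$. ∎

### 3.2 Recursive Search

Algorithm 1 returns a vector with boundary $s$ and cost at most $c$. Its partial solutions may be unrelated to those of the unknown grid tree. To pay for the resulting cross terms, it slowly decreases the weight of the quadratic term. Define

$$
\tau_i:=2-i/L,\qquad \Psi_i(v):=\langle\gamma,v\rangle+\tau_i\|v\|^2.
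$$

**Algorithm 1.** $\mathrm{Search}(d,s,c,\gamma)$

1. If $d=0$, return a minimizer of $\langle\gamma,v\rangle+\|v\|^2$ subject to $Mv=s$ and $\operatorname{cost}(v)\le\min\{1,c\}$.
2. Create a table $T_0$ with the single entry $T_0(0,0)=0$.
3. For $i=1,\dots,L$, each $c'\in\{0,\dots,c\}$, and each $s'\in\mathcal G$ (only $s'=s$ when $i=L$):
   - For every entry $v=T_{i-1}(s'',c'')$ with $c''\le c'$, form the candidate
   $$v+\mathrm{Search}\big(d-1,\ s'-s'',\ c'-c'',\ \gamma/\tau_i+2v\big).$$
   - Store in $T_i(s',c')$ a candidate that minimizes $\Psi_i$.
4. Return $T_L(s,c)$.

Step 1 consists of at most $p+1$ equality-constrained least squares problems. Each has the feasible point $Js$.

**Lemma 6.** Suppose that a grid tree has depth $d$, cost at most $c$, energy $E$, and value $u$ with $Mu=s$. For every $\gamma$, the output $v$ of $\mathrm{Search}(d,s,c,\gamma)$ satisfies

$$
\langle\gamma,v\rangle+\|v\|^2\le\langle\gamma,u\rangle+5L\,2^dE.
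$$

*Proof.* We prove the bound with $C_d$ in place of $5L2^d$, where $C_0=1$ and $C_d=2C_{d-1}+4L$. This suffices because $C_d=2^d(1+4L)-4L$. For $d=0$, the vector $u$ is feasible in Step 1.

Let $d>0$, and let the subtrees of the root have values $u_i$ and energies $E_i$. For $i<L$, let $s_i$ and $c_i$ be the total boundary and total cost of the first $i$ subtrees. Put $(s_L,c_L)=(s,c)$ and $v_i=T_i(s_i,c_i)$.

One candidate for $v_i$ is $v_{i-1}+z$, where $z$ is the output of a recursive call. The induction hypothesis applies to this call with the $i$-th subtree. Therefore

$$
\begin{aligned}
\Psi_i(v_i)&\le\Psi_i(v_{i-1})+\tau_i\big(\langle\gamma/\tau_i+2v_{i-1},z\rangle+\|z\|^2\big)\\
&\le\Psi_i(v_{i-1})+\langle\gamma,u_i\rangle+2\tau_i\langle v_{i-1},u_i\rangle+2C_{d-1}E_i.
\end{aligned}
$$

Since $\tau_i\le2$ and $\|u_i\|^2\le E_i$,

$$
2\tau_i\langle v_{i-1},u_i\rangle\le\frac1L\|v_{i-1}\|^2+4LE_i.
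$$

Using $\tau_i+1/L=\tau_{i-1}$, we obtain

$$
\Psi_i(v_i)\le\Psi_{i-1}(v_{i-1})+\langle\gamma,u_i\rangle+C_dE_i.
$$

Sum over $i$, and use $v_0=0$, $\tau_L=1$ and $\sum_iE_i\le E$. ∎

### 3.3 Performance Guarantee

Put $\Gamma:=5L2^DE_0=K\Lambda^{O(h)}$. We may assume $y\ne0$, since otherwise $\beta=0$ is optimal.

**Algorithm 2.** Recursive Feature Selection

1. Set $\beta=0$.
2. Repeat $\lceil4\Gamma\ln(\kappa/\varepsilon)\rceil$ times:
   - Let $S$ be the support of $\beta$, and let $\rho=\bar y-A\beta$.
   - For each integer power of two $\xi\in[\Gamma/\|\rho\|,\ 4\Gamma/(\varepsilon\|\rho\|)]$, compute $v_\xi=\mathrm{Search}(D,0,b,-2\xi\rho)$. By (2), write $v_\xi=Ag_\xi$.
   - Replace $\beta$ by the best of $\beta$ and the vectors $\beta+g_\xi/\xi$.
3. Return $\beta$.

**Theorem 3.** Let $X$ be a generalized network design with given $B$. For every $y$, $\lambda>0$, $k\in[p]$, $\varepsilon\in(0,1)$ and integer $h\ge1$, one can deterministically find $\hat\beta$ such that

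$$
\frac1n\|y-X\hat\beta\|^2+\lambda\|\hat\beta\|^2\le(1+\varepsilon)\,\mathrm V_{\rm opt}(k)
$$

and

$$
\|\hat\beta\|_0\le k^{1+2/h}\log^{O(h)}(4k\kappa)\,\log(2/\varepsilon),
$$

using $(2np\kappa)^{O(h)}\log^2(2/\varepsilon)$ arithmetic operations.

*Proof.* If $h$ exceeds $h_0:=\lfloor\sqrt{\log2k}\rfloor$, use $h_0$ instead. The claimed bounds follow because $k^{2/h_0}=2^{O(h_0)}$. We may thus assume $h\le h_0$ and run Algorithm 2.

**Step I: progress in one iteration.** Let $\beta^*$ solve (1), and put $f^*:=f(\beta^*)$. Suppose that $f(\beta)>(1+\varepsilon)f^*$. Write $A(\beta^*-\beta)=tu$ with $t>0$ and $\|u\|=1$. Then $u\in\ker M$ and $\operatorname{cost}(u)\le k$. Moreover,

$$
f(\beta)-f^*=2t\langle\rho,u\rangle-t^2\le\langle\rho,u\rangle^2.\tag{4}
$$

Since $f(\beta)=\|\rho\|^2$, it follows that $\varepsilon\|\rho\|/2\le\langle\rho,u\rangle\le\|\rho\|$. Hence one of the tested values satisfies $\Gamma\le\xi\langle\rho,u\rangle\le2\Gamma$. For this value, Lemmas 5 and 6 give

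$$
\|v_\xi\|^2-2\xi\langle\rho,v_\xi\rangle\le-2\xi\langle\rho,u\rangle+\Gamma\le-\Gamma.
$$

Together with (4), this yields

$$
f(\beta+g_\xi/\xi)=\|\rho-v_\xi/\xi\|^2\le f(\beta)-\frac{\Gamma}{\xi^2}\le f(\beta)-\frac{f(\beta)-f^*}{4\Gamma}.
$$

**Step II: objective and sparsity.** By (2),

$$
\kappa f^*\ge\|M(\bar y-A\beta^*)\|^2=\|By\|^2\ge\|y\|^2=f(0).
$$

Thus the initial gap is at most $\kappa f^*$. The objective never increases, and the gap contracts by a factor $1-1/(4\Gamma)$ until it is at most $\varepsilon f^*$. The prescribed number of iterations therefore suffices.

Each iteration adds at most $b$ features. Since $b\Gamma=kK^2\Lambda^{O(h)}$ and $K\le4k^{1/h}$, the sparsity bound follows.

**Step III: running time.** The condition $h\le h_0$ implies $\alpha^h=(2k\kappa)^{O(1)}$. Consequently, $L^D$, $b$, $W$, $\Gamma$ and $1/\eta$ are all $(2k\kappa)^{O(1)}$, and $|\mathcal G|=(2nk\kappa)^{O(1)}$. A call to Search makes at most $L|\mathcal G|^2(b+1)^2$ recursive calls, and the recursion has depth $2h+1$. Each iteration tests $O(\log(2/\varepsilon))$ values of $\xi$. ∎

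**Corollary 1.** Suppose in addition that $n,\kappa,1/\varepsilon\le p^{O(1)}$. Then the objective $(1+\varepsilon)\mathrm V_{\rm opt}(k)$ can be reached:

(i) with $k^{1+\delta}\operatorname{polylog}p$ features in polynomial time, for every fixed $\delta>0$; and

(ii) with $k\cdot2^{O(\sqrt{\log p\log\log p})}$ features in time $p^{O(\sqrt{\log p})}$.

*Proof.* Take $h=\lceil2/\delta\rceil$ and $h=\lceil\sqrt{\log p/\log\log p}\,\rceil$, respectively. ∎

**Remark 2.** For rational data, Corollary 1 also holds in the bit model, up to a factor polynomial in the input length. The factor $\sqrt\mu$ can be absorbed into the inner product, and constant-factor estimates of the matrix norms suffice. Each vector arises from a chain of polynomially many additions and affine maps whose coefficients have polynomial bit length. Bit lengths over a common denominator therefore remain polynomial.

**Remark 3.** Suppose that the columns of $[\,B\ \ BX\,]$ are 2-sparse only outside $r_0$ specified rows. Section 2 applies unchanged if those rows are ignored in every statement about boundary supports. In Section 3, let the grid also range over those rows, and divide $\eta$ by $r_0+1$. The guarantees of Theorem 3 then hold with $O(h(r_0+1))$ as the exponent in the running time.

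## 4 Conclusion

On polynomially conditioned generalized network designs, quasi-polynomial time suffices to fit almost as well as the best $k$ features using $2^{(\log p)^{1/2+o(1)}}$ times as many. The exponent $1/2$ cannot be lowered unless NP has quasi-polynomial-time algorithms. The algorithm enumerates many states, and we make no claim about its practical speed. It remains open whether the same sparsity is attainable in polynomial time, and whether it extends to all totally unimodular designs.

## Appendix A Proofs

### A.1 Proof of Theorem 1

We use Label Cover in the following form [2, 14, 20]. For every integer $T\ge1$, a formula of size $N$ can be mapped in time $N^{O(T)}$ to a biregular bipartite graph $(V_1,V_2,E)$, an alphabet $\Sigma$, and relations $R_e\subseteq\Sigma^2$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most $2^{-T}|E|$ edges. Fix $h\ge20$ and take $T=16h+16$. We may assume $|E|\ge2$.

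**Step I: the networks.** We use undirected two-terminal networks in which each edge has a cost and a resistance. The *energy* of a flow is the sum over edges of resistance times squared flow. Its *price* is its energy plus the total cost of the edges it uses.

A *unit edge* has cost and resistance one. Scaling a network by $q$ divides its costs by $q$ and multiplies its resistances by $q$. If a flow $g$ has price $P$, then $g/q$ has price $P/q$ in the scaled network. Scaling thus preserves lower bounds on the price per unit of flow.

Let $\mathcal N_0$ be a unit edge. Construct $\mathcal N_{j+1}$ with terminals $s,t$ as follows.

- Join $s$ to a new vertex $s'$ by a unit edge.
- For $u\in V_1$ and $a\in\Sigma$, join $s'$ to $u$ and $u$ to $(u,a)$ by unit edges scaled by $|V_1|$.
- For $v\in V_2$ and $a'\in\Sigma$, join $t$ to $v$ and $v$ to $(v,a')$ by unit edges scaled by $|V_2|$.
- For $uv\in E$ and $(a,a')\in R_{uv}$, join $(u,a)$ to $(v,a')$ by a *connector*. This is a unit edge in series with a copy of $\mathcal N_j$, both scaled by $|E|$.

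**Step II: satisfiable formulas.** Send $1/|E|$ through each connector selected by a satisfying labeling. By biregularity, each of the six layers of new edges contributes cost one and energy one. Inductively, $\mathcal N_h$ has a unit flow whose cost and energy both equal $6h+1$.

**Step III: unsatisfiable formulas.** We claim that, for $j\le h$, every flow of value $x$ in $\mathcal N_j$ has price at least $2^j|x|$. This holds for $j=0$.

Suppose that it holds for some $j<h$, but that a flow of value $x>0$ in $\mathcal N_{j+1}$ has price $P<2^{j+1}x$. Put $Z=2^h$. The edge $ss'$ gives $1+x^2\le P<Zx$. Hence $1/Z<x<Z$ and $P<Z^2$.

By induction, the absolute flow values through the connectors sum to less than $2x$. Treat connectors as edges, and decompose the flow into simple paths and cycles that follow its direction. Every $s$–$t$ path crosses an odd number of connectors. Thus paths crossing exactly one carry more than $x/2>1/(2Z)$. Such a path has the form

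$$
s,\ s',\ u,\ (u,a),\ (v,a'),\ v,\ t.
$$

Call a label $a$ of a vertex $u$ *used* if the edge from $u$ to $(u,a)$ carries flow. Call a vertex *heavy* if it has more than $\ell:=64Z^6$ used labels. Since $P<Z^2$, at most a fraction $Z^2/\ell$ of each side is heavy. By Cauchy–Schwarz and the energy bound, the edges from $s'$ and $t$ to heavy vertices carry at most $2Z^2/\sqrt\ell=1/(4Z)$ in total.

At most $2^{-T}\ell^2|E|$ connectors join used labels of two vertices that are not heavy. Otherwise, choosing a random used label at each vertex would satisfy more than $2^{-T}|E|$ edges in expectation. By Cauchy–Schwarz again, these connectors carry at most $2^{-T/2}\ell Z=1/(4Z)$.

Paths crossing exactly one connector therefore carry at most $1/(2Z)$. This contradiction proves the claim.

**Step IV: the regression instance.** Every edge of $\mathcal N_h$ is a unit edge scaled by a divisor $q$ of $Q:=(|V_1||V_2||E|)^h$. Subdivide it into $Q/q$ edges, and give each new edge $ww'$ the column $(e_w-e_{w'})/q$. These columns form $X$, and the coefficient $\beta_i$ represents the flow $\beta_i/q$. A flow in $\mathcal N_h$ corresponds to a vector $\beta$, and has cost $\|\beta\|_0/Q$ and energy $\|\beta\|^2/Q$. Set

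$$
y=e_s-e_t,\qquad k=(6h+1)Q,\qquad G=2^{\lfloor h/2\rfloor},\qquad \mu=n\lambda=\frac1{4nGk}.
$$

If the formula is satisfiable, Step II gives $X\beta=y$ with $\|\beta\|_0=\|\beta\|^2=k$. In particular, we may reject if $k>p$. Every $G$-solution then satisfies

$$
\|\beta\|_0\le Gk,\qquad \|y-X\beta\|^2+\mu\|\beta\|^2\le G\mu k.\tag{5}
$$

Conversely, (5) implies $\|y-X\beta\|_1\le1/2$. Decompose the edge flows of $\beta$, following their directions, into cycles and into paths from vertices with net outflow to vertices with net inflow. The paths from $s$ to $t$ carry at least $1/2$. They form a flow in $\mathcal N_h$ of price at most $2Gk/Q=2G(6h+1)<2^{h-1}$. By Step III, the formula is satisfiable.

Thus a $G$-solution decides satisfiability. The instance has size $N^{O(h^2)}$. Also $n\le2p$, $G\le Q\le p$ and $\|X\|^2\le2p$, so $\kappa=p^{O(1)}$.

Constant $h$ proves (i). For (ii), take $h=\lceil(\log N)^{1/\delta}\rceil$. The reduction is then quasi-polynomial, and $\log p=O(h^{2+\delta})$ gives $(\log p)^{1/2-\delta}=o(h)$.

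Finally, give each subdivided edge resistance $q^2$. The $s$–$t$ effective resistance of a subgraph is the least $\|\beta\|^2$ over solutions of $X\beta=y$ supported on it. If the formula is satisfiable, some subgraph with $k$ edges has effective resistance at most $k$. Otherwise (5) has no solution, so every subgraph with at most $Gk$ edges has effective resistance greater than $Gk$. ∎

### A.2 Proof of Proposition 1

Replace each coefficient $\beta_i$ by copies $z_{i1},\dots,z_{in}$, and use the budget $nk$. Choose a rational $R$ with $n\|X\|_F^2\le R^2\le2n\|X\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. The new objective, before division by the number of rows, is

$$
f'(z)=\sum_{x\in[n]}\Big(y_x-\sum_iX_{xi}z_{ix}\Big)^2+R^2\sum_i\Delta_i^2+\frac\mu n\|z\|^2,
$$

where $\Delta_i^2:=\sum_{x<n}(z_{ix}-z_{i,x+1})^2$. Each variable appears in at most three rows of the design. The squared norm of the design is at most $\|X\|_F^2+4R^2=O(n^2\|X\|^2)$, which gives the claimed conditioning.

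Repeating each coordinate of a $k$-sparse $\beta$ gives an $nk$-sparse $z$ with $f'(z)=f(\beta)$.

Conversely, given $z$, let $\beta_i$ be a copy $z_{ix}$ of smallest magnitude. Then $\|\beta\|_0\le\|z\|_0/n$ and $\|\beta\|^2\le\|z\|^2/n$. Since $|z_{ix}-\beta_i|\le\sqrt n\,\Delta_i$, Cauchy–Schwarz gives

$$
\sum_x\Big(\sum_iX_{xi}(z_{ix}-\beta_i)\Big)^2\le R^2\sum_i\Delta_i^2.
$$

Hence $f(\beta)\le2f'(z)$. A $G$-solution $z$ therefore yields a $2G$-solution $\beta$. ∎
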